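# A cube-root convergence law for the memoryless BFGS conjugate gradient projection method on skew-symmetric systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MBCG method of Koorapetse and Kaelo is a derivative-free projection method for monotone equations. We ask how fast it solves an unconstrained nonsingular skew-symmetric system $Kx=0$, on which the same method without its conjugate gradient term converges linearly. We prove that the error is $O(\exp(-ck^{1/3}))$ from every starting point, and that the exponent $1/3$ is exact. If $\|K\|^2\ge 1+r$, where $r\in(0,1)$ is a parameter of the method, then $\ln(1/\|x_k\|)\sim\frac12(3\|K\|^2k)^{1/3}$ on a nonempty open set of starting points. Changing one secant vector restores linear convergence on all nonsingular skew-symmetric systems. The results hold for every choice of the hybridization weights in $[0,1]$.

**Keywords**

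Monotone equations, Conjugate gradient projection method, Skew-symmetric systems, Convergence rate.

**AMS Subject Classification**

65K05, 65F10, 90C06, 90C56.

**Contents**

1. Introduction
2. Motivation and the algorithm
3. Global convergence
4. Exact convergence rate
5. A numerical example
6. Conclusion

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, and let $\Omega$ be a closed convex set. We are concerned with the equation

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

whose solution set we denote by $\Omega^*$. Projection methods for (1.1) stem from Solodov and Svaiter [10]. They search along a direction $d_k$ for a trial point $z_k=x_k+\alpha_kd_k$, and then set

$$x_{k+1}=P_\Omega\left[x_k-\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}F(z_k)\right], \tag{1.2}$$

where $P_\Omega$ is the projection onto $\Omega$.

Koorapetse and Kaelo [4] combined (1.2) with a hybrid conjugate gradient direction and called the result MBCG. Their Theorem 4.2 asserts R-linear convergence when $F$ is Lipschitz continuous and

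$$\mu\operatorname{dist}(x,\Omega^*)\le\|F(x)\|^2 \tag{1.3}$$

near each solution. However, an $L$-Lipschitz map satisfies $\|F(x)\|^2\le L^2\operatorname{dist}(x,\Omega^*)^2$, so (1.3) fails at every non-solution close enough to $\Omega^*$. That theorem therefore leaves the rate of MBCG undetermined.

One might expect it to hold with the usual error bound $\mu\operatorname{dist}(x,\Omega^*)\le\|F(x)\|$. Under this bound, Kimiaei, Shabani and Breuß [3] recently proved linear convergence for a broad class of conjugate gradient type projection methods. They enforce an angle condition and rescale the directions, and MBCG has neither safeguard.

In this paper we ask what the conjugate gradient term of MBCG does on the simplest monotone equations that are not gradient systems. These are $F(x)=Kx$, $\Omega=\mathbb R^n$, with $K$ skew-symmetric and nonsingular. They describe bilinear saddle point problems and satisfy the usual error bound. We prove the following.

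* From every starting point, $\|x_k\|\le\exp(-ck^{1/3})$ for all large $k$. Here $c>0$ depends only on the extreme singular values of $K$ and the parameters of the method (Theorem 3.5).
* If $\|K\|^2\ge1+r$, where $r\in(0,1)$ is the shift parameter of the method, then on a nonempty open set of starting points
$$\lim_{k\to\infty}k^{-1/3}\ln\frac1{\|x_k\|}=\frac12\left(3\|K\|^2\right)^{1/3}.$$
On this set the error aligns with the singular space of the *largest* singular value (Corollary 4.4(i)).
* In each even dimension there is a nonempty open set of skew-symmetric matrices for which the exponent $1/3$ is exact at every nonzero starting point in a prescribed ball (Corollary 4.4(ii)).
* Removing the conjugate gradient term, or changing one secant vector in it, gives Q-linear convergence (Proposition 4.5).

The closest earlier work known to us concerns minimization. Powell [8] observed that the Fletcher–Reeves method can *jam*: a direction nearly orthogonal to the gradient produces a short step, and then another such direction. Crowder and Wolfe [1] and Powell [7] showed that a wrong initial direction can reduce conjugate gradients on a convex quadratic to linear convergence. Hybrid parameters such as that of Hu and Storey [2] are meant to prevent jamming.

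We find that the hybrid in MBCG can instead lock onto the Fletcher–Reeves value, giving a direction of the type studied by Papp and Rapajić [6], and that even linear convergence is then lost. Our main tool is an almost conserved quantity of the iteration. The device of adding small terms to cancel oscillations, used in Lemma 4.1, is borrowed from averaging theory [9].

Section 2 recalls the algorithm. Section 3 proves the upper bound on the error, and Section 4 shows that it is attained. Section 5 works out an example, and Section 6 concludes.

## 2. Motivation and the algorithm

Write $F_k=F(x_k)$, $s_k=z_k-x_k$ and $w_k=F(z_{k-1})-F_{k-1}+rs_{k-1}$. The directions of [4] are $d_0=-F_0$ and

$$d_k=-\left(1+\beta_k\frac{F_k^Ts_{k-1}}{\|F_k\|^2}\right)F_k+\beta_ks_{k-1},\qquad \beta_k=\max\{\beta_k^{HCG+},\beta_k^{LSCD}\}. \tag{2.1}$$

The two candidates are adapted from Livieris et al. [5] and Stanimirović et al. [11], respectively:

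$$\beta_k^{HCG+}=\lambda_k\beta_k^{DY}+(1-\lambda_k)\max\{\beta_k^{HS},0\},\qquad \beta_k^{LSCD}=\max\{0,\min\{\beta_k^{LS},\beta_k^{CD}\}\},$$

where

$$\beta_k^{DY}=\frac{\|F_k\|^2}{d_{k-1}^Tw_k},\quad \beta_k^{HS}=\frac{F_k^Tw_k}{d_{k-1}^Tw_k},\quad \beta_k^{LS}=-\frac{F_k^Tw_k}{d_{k-1}^TF_{k-1}},\quad \beta_k^{CD}=-\frac{\|F_k\|^2}{d_{k-1}^TF_{k-1}}.$$

In [4] the weight $\lambda_k$ is required to lie in $[0,1]$ and is computed from a memoryless BFGS formula. We allow an arbitrary sequence $\lambda_k\in[0,1]$, which covers that formula truncated to $[0,1]$.

**Algorithm 2.1** (MBCG [4]). *Choose $x_0\in\Omega$ and $\sigma,r,\rho\in(0,1)$. For $k=0,1,\dots$, until a solution is found:*

1. *Form $d_k$ by (2.1).*
2. *Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with*
$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|F(x_k+\alpha d_k)\|\|d_k\|^2. \tag{2.2}$$
3. *Put $z_k=x_k+\alpha_kd_k$ and obtain $x_{k+1}$ from (1.2).*

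Whatever the value of $\beta_k$, (2.1) gives

$$F_k^Td_k=-\|F_k\|^2. \tag{2.3}$$

Hence $\beta_k^{CD}=\|F_k\|^2/\|F_{k-1}\|^2$ is the Fletcher–Reeves parameter.

Our question is suggested by the definition of $w_k$. In minimization, a short step makes $\beta_k^{LS}$ small, and the minimum in $\beta_k^{LSCD}$ then restarts the method. In MBCG, $w_k$ is measured along the trial step $z_{k-1}-x_{k-1}$, which can be long while the actual step $x_k-x_{k-1}$ is short. The restart may then never happen, and the maximum in (2.1) prevents $\beta_k^{HCG+}$ from supplying one.

## 3. Global convergence

The following assumption is in force for the rest of the paper.

**Assumption 3.1.** *We have $\Omega=\mathbb R^n$, $x_0\ne0$ and $F(x)=Kx$, where $K^T=-K$ and, for some $0<\mu\le L$,*
$$\mu\|u\|\le\|Ku\|\le L\|u\|,\quad\forall u\in\mathbb R^n.$$

Any solvable skew-symmetric system $Kx+b=0$ reduces to this case: move the solution nearest to $x_0$ to the origin and restrict $K$ to its range.

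Put $A=K^TK=-K^2$ and $\kappa=L/\mu$. The matrices $K$ and $AK$ are skew-symmetric. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\mu,L,r,\rho$ and may change from line to line. When discussing one iteration we omit the index $k$ and write $+$ for $k+1$. Define

$$T=\frac{\|d\|}{\|F\|},\qquad \ell=\frac{x^Td}{\|F\|^2},\qquad \xi=\frac{\alpha\|F\|^2}{\|Kz\|^2},$$

$$B=\frac{\|F_+\|^2}{\|F\|^2},\qquad h=\frac{F_+^T(K+rI)d}{\|F\|^2},\qquad \gamma=\frac{\alpha\beta_+}{B}.$$

By (2.3), $T\ge1$. If $P$ is the orthogonal projector onto $F^\perp$, then (2.1) reads

$$d_+=-F_++\gamma BP_+d. \tag{3.1}$$

The left side of (2.2) equals $\|F\|^2$ for every $\alpha$, and $\|K(x+ad)\|\le(1+LT)\|F\|$ for $0\le a\le1$. So the line search terminates. If it returns $\alpha<1$, then $\alpha/\rho$ was rejected. Therefore

$$\alpha=1,\qquad\text{or}\qquad \alpha\le\rho\le\sigma\alpha(1+LT)T^2\|F\|. \tag{3.2}$$

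In particular,

$$\sigma(1+LT)T^2\|F\|<1\quad\Longrightarrow\quad\alpha=1. \tag{3.3}$$

We use nothing else about the line search. By a *run* we mean any sequence generated by (1.2) and (2.1), with weights in $[0,1]$ and step lengths satisfying (3.2) for some fixed $\sigma\ge0$. This includes all sequences generated by Algorithm 2.1.

**Lemma 3.2.** *In every run, $x_k\ne0$ and $\ell_k\ge0$ for all $k$. Moreover, with $\bar h=\max\{h,0\}$,*

$$x_+=x-\xi Kz,\qquad \|x_+\|^2=\|x\|^2-\alpha\xi\|F\|^2,\qquad \ell_+=\gamma(\ell+\xi), \tag{3.4}$$

$$\|F_+-F\|\le\kappa\|F\|/T,\qquad \xi\le\kappa^2,\qquad T_+\le1+\gamma\sqrt B\,T, \tag{3.5}$$

$$\gamma=\max\left\{\gamma^H,\ \alpha\min\{1,\alpha\bar h/B\}\right\},\qquad \gamma^H:=\frac{\lambda_+B+(1-\lambda_+)\alpha\bar h}{rBT^2}\le\frac{C}{\sqrt B\,T}. \tag{3.6}$$

*Proof.* Suppose that $x\ne0$ and $\ell\ge0$, as is the case for $k=0$. We have $(Kz)^Td=-\|F\|^2$, so $Kz\ne0$ and $(Kz)^Tx=(Kz)^T(x-z)=\alpha\|F\|^2$. This gives the first two identities in (3.4).

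Next, $x_+^Td=(\ell+\xi)\|F\|^2>0$, so $x_+\ne0$. Since $x_+\perp F_+$, (3.1) gives the third identity. As $\beta_+\ge0$, we get $\ell_+\ge0$.

From $\ell\ge0$ we obtain $\|z\|\ge\max\{\|x\|,\alpha\|d\|\}$. Together with $\|F_+-F\|\le L\alpha\|F\|^2/\|Kz\|$, this proves the first two bounds in (3.5). The third follows from (3.1).

Finally, $w_+=\alpha(K+rI)d$ and $d^Tw_+=\alpha r\|d\|^2$. Thus

$$\beta_+^{DY}=\frac{B}{\alpha rT^2},\qquad \beta_+^{HS}=\frac h{rT^2},\qquad \beta_+^{LS}=\alpha h,\qquad \beta_+^{CD}=B.$$

These formulas and the bounds $\sqrt B\le1+\kappa$ and $|h|\le(L+1)\sqrt B\,T$ yield (3.6). □

By (3.5), $|\sqrt B\,T-T|\le\kappa$. Hence $T_+\le T+C$ at every step. Also, there is a constant $T_*\ge2\kappa$ such that

$$T\ge T_*\quad\Longrightarrow\quad\gamma^H\le\rho. \tag{3.7}$$

**Lemma 3.3.** *If $\{T_k\}$ is bounded, then $x_k\to0$ Q-linearly and $\alpha_k=1$ for all large $k$.*

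*Proof.* Since $\|F_k\|\le L\|x_0\|$, (3.2) bounds $\alpha_k$ away from zero. By (3.4), $\|x_+\|^2\le(1-\mu^2\alpha\xi)\|x\|^2$, and $\alpha\xi\ge\alpha^2/(1+LT)^2$. This proves the first claim, and (3.3) gives the second. □

To control the growth of $T_k$, we attach several quantities to the pair $(x,d)$. Let $y=x+d$ and

$$q=\frac{\|Ky\|^2}{\|F\|^2},\qquad m=\frac{F^TKy}{\|F\|^2},\qquad v=\frac{Ky-mF}{\|F\|}=\frac{PKd}{\|F\|},$$

$$e=\|v\|^2=q-m^2,\qquad W=\frac{F^TAy}{\|F\|^2}=\frac{F^TAd}{\|F\|^2},\qquad E=e+W+L^2.$$

With $\mathcal R(u)=\|Ku\|^2/\|u\|^2\in[\mu^2,L^2]$, let also

$$p=\mathcal R(x),\qquad R=\mathcal R(F),\qquad S=\mathcal R(Ky).$$

We shall use the elementary bound $|\mathcal R(u')-\mathcal R(u)|\le4L^2\|u'-u\|/\|u\|$. All these quantities are unchanged when $(x,d)$ is multiplied by a positive number, so in deriving relations between them we may take $\|F\|=1$.

With this normalization $W=(KF)^Tv$, and therefore

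$$|W|\le L\sqrt e\le\tfrac12(e+L^2)\le E,\qquad |\sqrt E-\sqrt e|\le L. \tag{3.8}$$

Also $d=(m-1)x+K^{-1}v$. Taking the inner product with $x$ gives

$$m=1+p\ell+O(\sqrt e). \tag{3.9}$$

It follows that $T\le C(\ell+\sqrt e)$. Conversely, $\ell\le T/\mu$ and $\sqrt e\le LT$. Hence

$$\Phi:=\ell+\max\{L,\sqrt E\}\quad\text{satisfies}\quad cT\le\Phi\le CT. \tag{3.10}$$

The next lemma shows that $E$ is almost conserved by a Fletcher–Reeves step.

**Lemma 3.4.** *Let $\alpha=1$. Then*

$$\xi=1/q,\qquad B=1+\xi(2W+S),\qquad h=m-1-\xi W-r\xi m. \tag{3.11}$$

*If $d_+$ is formed by (3.1) with $\gamma=1$, whether or not the algorithm selects this value, then*

$$m_+=m-\xi W,\qquad W_+-W=S-R+O(q^{-1/2}),\qquad E_+-E=\xi\,\frac{v^TAF}{\|F\|}+O(\xi). \tag{3.12}$$

*Proof.* Take $\|F\|=1$. Since $z=y$, we have $\xi=1/q$ and $F_+=F+\xi Ay$. Consequently

$$F_+^Ty=0,\qquad F_+^Tx=\xi m,\qquad F_+^TKy=m,\qquad F_+^TF=1+\xi W.$$

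So $F_+^Td=-\xi m$ and $F_+^TKd=m-1-\xi W$. Since $\xi\|Ay\|^2=S$, (3.11) follows.

Put $\theta=1-\xi m$ and $\nu=(Ky)^TAF=mR+v^TAF$. For $\gamma=1$, (3.1) becomes $d_+=Bd-\theta F_+$. Thus $m_+-1=F_+^TKd$, which is the first identity in (3.12). Let

$$Y=F_+^TAd=W+S-\xi\nu.$$

Then

$$W_+=Y-\theta R_+,\qquad \|Kd_+\|^2/B=B\|Kd\|^2-2\theta Y+\theta^2R_+.$$

Using $e=\|Kd\|^2-(m-1)^2$, its analogue for $e_+$, and $\|Kd\|^2=q-2m+1$, we obtain

$$\begin{aligned}E_+-E={}&(B-1)(q-2m+1)+(2\xi m-1)Y-\xi m\theta R_+\\&-W+2\xi(m-1)W-\xi^2W^2.\end{aligned}$$

On substituting for $B$ and $Y$, all terms linear in $W$ cancel, leaving

$$E_+-E=\xi\left(\nu-m\theta R_++S-2\xi m\nu-\xi W^2\right).$$

Now $m$, $W$ and $\nu$ are $O(\sqrt q)$. Also $\|F_+-F\|\le Lq^{-1/2}$, so $\theta R_+=R+O(q^{-1/2})$. The last two relations in (3.12) follow. □

**Theorem 3.5.** *Suppose that Assumption 3.1 holds. There is $c>0$, depending only on $\mu,L,r,\rho$, such that every run satisfies*

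$$\alpha_k=1\quad\text{and}\quad\|x_k\|\le\exp(-ck^{1/3})\qquad\text{for all large }k.$$

*Moreover, $\sum_k\xi_k=\infty$ and $\|x_k\|T_k^4\to0$.*

*Proof.* We estimate $\Phi_+$ in three cases.

*Case 1: $T<T_*$.* Then $T_+\le T_*+C$, so $\Phi_+\le C$ by (3.10).

*Case 2: $T\ge T_*$ and $\alpha<1$.* By (3.6) and (3.7), $\gamma\le\rho$. Take $\|F\|=1$. By (3.5), $\sqrt B=1+O(1/T)$ and $\|P_+-P\|=O(1/T)$. Since $Pd=d+F$, (3.1) gives $d_+/\|F_+\|=\gamma d+O(1)$. Hence $\sqrt{e_+}=\gamma\sqrt e+O(1)$. Also $\ell_+\le\gamma\ell+\kappa^2$. By (3.8),

$$\Phi_+\le\rho\Phi+C\le\max\{\Phi,\ C/(1-\rho)\}.$$

*Case 3: $T\ge T_*$ and $\alpha=1$.* Now $0\le\gamma\le1$, so $\ell_+\le\ell+\xi$. With $x_+$ fixed, $d_+$ is affine in $\gamma$, and so $E_+$ is convex in $\gamma$. At $\gamma=0$ it equals $L^2$. At $\gamma=1$ it is at most $E+C\xi\sqrt E$, by (3.12) and (3.8). Thus $\sqrt{E_+}\le\max\{L,\sqrt E+C\xi\}$, and

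$$\Phi_+\le\Phi+C\xi.$$

Let $t_k$ be the sum of $\xi_j$ over those $j<k$ with $\alpha_j=1$. Since $\Phi_0=L$, the three cases and (3.4) give

$$T_k\le C(1+t_k),\qquad \|x_k\|\le\|x_0\|\exp(-\mu^2t_k/2). \tag{3.13}$$

If $\{t_k\}$ were bounded, then $\{T_k\}$ would be bounded. By Lemma 3.3, for all large $k$ we would have $\alpha_k=1$ and $\xi_k\ge(1+LT_k)^{-2}$, which contradicts the boundedness of $\{t_k\}$. Hence $t_k\to\infty$.

By (3.13), $\|x_k\|T_k^4\to0$, and (3.3) gives $\alpha_k=1$ for all large $k$. For these $k$,

$$(1+t_{k+1})^3-(1+t_k)^3\ge3(1+t_k)^2\xi_k\ge\frac{3(1+t_k)^2}{(1+LT_k)^2}\ge c.$$

So $t_k\ge ck^{1/3}$ for large $k$, and (3.13) completes the proof. □

## 4. Exact convergence rate

Let $\omega$ be a singular value of $K$. We say that a run *jams at $\omega$* if $\beta_k=\beta_k^{CD}$ for all large $k$ and

$$\lim_{k\to\infty}\frac{\|Kx_k\|}{\|x_k\|}=\omega,\qquad \lim_{k\to\infty}k^{-1/3}\ln\frac1{\|x_k\|}=\frac12(3\omega^2)^{1/3}. \tag{4.1}$$

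We first give an open condition on a single iteration that forces jamming.

**Lemma 4.1.** *For every $\varepsilon>0$ there is $M$, depending only on $\varepsilon,\mu,L,r,\rho$, with the following property. If a run satisfies*

$$\ell>M,\qquad e<\ell,\qquad \sigma\|x\|\ell^4<1 \tag{4.2}$$

*at some index $k_0$, then it jams at a singular value $\omega$ with $\omega^2\ge p_{k_0}-\varepsilon$.*

*Proof.* Throughout, $M$ is taken sufficiently large. We show by induction that

$$\ell>M,\qquad e\le\ell^{3/2},\qquad \sigma\|x\|\ell^4<1 \tag{4.3}$$

for all $k\ge k_0$. Assume (4.3) from $k_0$ up to the current index, and put $\eta=\ell^{-1/4}$. By (3.8)–(3.10),

$$m=p\ell(1+O(\eta)),\quad q=p^2\ell^2(1+O(\eta)),\quad W=O(\eta\ell),\quad c\ell\le T\le C\ell. \tag{4.4}$$

*Step 1: the next step has $\alpha=\gamma=1$.* We have $\sigma(1+LT)T^2\|F\|\le C/\ell<1$, so $\alpha=1$ and $\xi=1/q$. By (3.11), $h=m+O(1)\ge B$. Since $T\ge T_*$, (3.6) and (3.7) give $\gamma=1$, that is, $\beta_+=\beta_+^{CD}$. Thus $\ell_+=\ell+\xi$ and

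$$\|x_+\|\ell_+^4\le\|x\|\ell^4\exp(-\mu^2\xi/2+4\xi/\ell)\le\|x\|\ell^4.$$

The first and third conditions in (4.3) are therefore preserved.

*Step 2: a corrected form of $m$.* Take $\|F\|=1$, and let $U=m+\frac12\ln p$. By (3.4), $p_+=pB/(1-\xi p)$. By (3.11) and (4.4), $\ln B=\xi(2W+S)+O(\xi\eta)$. Since $Ky=mF+v$, we also have $S=R+O(\eta)$. Combining these with $m_+=m-\xi W$ gives

$$U_+-U=\frac\xi2\left(R+p+O(\eta)\right)\ge\frac{\xi R}2. \tag{4.5}$$

*Step 3: a corrected form of $E$.* Let $G=E-W/(2m)$. By (3.8), $E/2\le G\le3E/2$ whenever $m\ge1$, which holds at both the current and the next index. Expanding $qS=(mF+v)^TA(mF+v)$ gives

$$2m\,v^TAF=q(S-R)+eR-v^TAv\le q(S-R)+eR.$$

By (3.12), and since $q^{-1/2}/m=O(\xi)$,

$$E_+-E\le\frac{W_+-W}{2m}+\frac{\xi eR}{2m}+C\xi.$$

Furthermore, $W_+(1/m-1/m_+)=O(\xi)$. Since $G=e+O(\ell)$ and $U=m+O(1)$, we have $e/m=G/U+O(1)$. Hence, by (4.5),

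$$G_+-G\le\frac{\xi R}{2}\left(\frac GU+C\right)\le(U_+-U)\left(\frac GU+C\right).$$

This implies

$$\frac{G_+}{U_+}\le\frac GU+C\ln\frac{U_+}{U}.$$

At $k_0$ we have $G/U\le C$ by (4.2). Summing from $k_0$ yields

$$e_+\le4G_+\le C\ell_+\ln\ell_+\le\ell_+^{3/2},$$

and the induction is complete.

*Step 4: convergence of $p_k$.* Let $\pi=U/\ell$, so that $\pi=p+O(\eta)$. By (4.5),

$$\pi_+-\pi=\frac{U_+-U-\pi\xi}{\ell_+}=\frac{\xi}{2\ell_+}\left(R-p+O(\eta)\right). \tag{4.6}$$

Direct expansion shows that

$$R-p=\frac{\|Ax-px\|^2}{\|F\|^2}\ge0. \tag{4.7}$$

By Theorem 3.5, $\ell_k\to\infty$. Since $\ell_{k+1}=\ell_k+\xi_k\le2\ell_k$, comparison with integrals gives

$$\sum_{k\ge k_0}\frac{\xi_k\eta_k}{\ell_{k+1}}\le CM^{-1/4},\qquad \sum_{k\ge k_0}\frac{\xi_k}{\ell_{k+1}}=\infty.$$

The sequence $\{\pi_k\}$ is bounded. So (4.6) shows that it converges, that its limit is at least $p_{k_0}-CM^{-1/4}\ge p_{k_0}-\varepsilon$, and that $\liminf(R_k-p_k)=0$. The sequence $\{p_k\}$ has the same limit. By (4.7), this limit is an eigenvalue $\omega^2$ of $A$.

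*Step 5: the rate.* By (4.4), $\ell_{k+1}-\ell_k=\xi_k\sim\omega^{-4}\ell_k^{-2}$. Hence $\ell_{k+1}^3-\ell_k^3\to3\omega^{-4}$ and $\ell_k\sim(3k/\omega^4)^{1/3}$. By (3.4),

$$\ln\frac{\|x_k\|}{\|x_{k+1}\|}=-\frac12\ln(1-\xi_kp_k)\sim\frac{\omega^2}2(\ell_{k+1}-\ell_k).$$

Summation gives $\ln(1/\|x_k\|)\sim\omega^2\ell_k/2$, which proves (4.1). □

Next we show that, for a fast enough plane rotation, every run reaches (4.2).

**Lemma 4.2.** *Let $n=2$, so that $A=\omega^2I$ with $\omega=\|K\|$, and suppose that $\omega^2\ge1+r$. In every run,*

$$m=1+\omega^2\ell,\qquad e=\omega^2,\qquad T^2=1+(m-1)^2/\omega^2.$$

*At each step with $\alpha=1$,*

$$\xi=\frac1{m^2+\omega^2},\qquad B=\xi m^2\le h\le m,\qquad \gamma=\max\{1,\gamma^H\}.$$

*For every $M$, condition (4.2) holds at all large indices.*

*Proof.* The vectors $x$ and $F$ form an orthogonal basis, so $d=-F+\omega^2\ell x$. This gives the first three formulas, as well as $W=-\omega^2$ and $S=\omega^2$. For $\alpha=1$, (3.11) gives the stated $\xi$ and $B$, the bound $h\le m$, and

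$$h-B=\xi m\left((m-1)^2+\omega^2-1-r\right)\ge0.$$

The formula for $\gamma$ now follows from (3.6).

By Theorem 3.5 and (3.4), $\ell_{k+1}\ge\ell_k+\xi_k$ for all large $k$, and so $\ell_k\to\infty$. Finally, $\|x_k\|\ell_k^4\le\mu^{-4}\|x_k\|T_k^4\to0$. □

**Theorem 4.3.** *Fix $\mu,L$, the parameters $\sigma,r,\rho$, and $D,\varepsilon>0$. There is $\delta>0$, independent of $n$ and of the weights $\lambda_k\in[0,1]$, with the following property. Suppose that Assumption 3.1 holds, $\|x_0\|\le D$, and*

$$\|Ax_0-\omega_0^2x_0\|\le\delta\|x_0\|\quad\text{for some }\omega_0\ge\sqrt{1+r}.$$

*Then Algorithm 2.1 jams at a singular value $\omega$ with $\omega^2\ge\omega_0^2-\varepsilon$.*

*Proof.* Suppose not, and take a counterexample for each $\delta=1/i$, with data $K_i$, $x_0^i$, $\omega_i$. Dividing a run by $\|x_0^i\|$ gives a run with $\sigma$ replaced by $\sigma_i=\sigma\|x_0^i\|\le\sigma D$. This does not affect jamming, so we may assume that $\|x_0^i\|=1$.

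Pass to a diagonal subsequence along which $\sigma_i\to\sigma_*\ge0$ and $\omega_i\to\omega_*\in[\mu,L]$, and along which $\alpha_k^i\to\alpha_k^*$ and $\lambda_k^i\to\lambda_k^*$ for every $k$. Let $K_*$ be a $2\times2$ skew-symmetric matrix of norm $\omega_*$, and let $x_0^*\in\mathbb R^2$ be a unit vector.

The moment $(x_0^i)^TK_i^jx_0^i$ vanishes for odd $j$ and tends to $(-\omega_*^2)^{j/2}$ for even $j$. Therefore, if $f_i\to f$ and $g_i\to g$ are convergent sequences of polynomials of bounded degree, then

$$\left(f_i(K_i)x_0^i\right)^Tg_i(K_i)x_0^i\ \longrightarrow\ \left(f(K_*)x_0^*\right)^Tg(K_*)x_0^*. \tag{4.8}$$

We claim that the limiting step lengths and weights define a run $(x_k^*,d_k^*)$ for $K_*$ and $\sigma_*$. We also claim that, for each $k$, there are such sequences of polynomials with

$$x_k^i=f_i(K_i)x_0^i,\quad d_k^i=g_i(K_i)x_0^i,\quad x_k^*=f(K_*)x_0^*,\quad d_k^*=g(K_*)x_0^*.$$

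This is clear for $k=0$. If it holds at $k$, then $T_k^i$ and $\|F_k^i\|$ converge by (4.8). The closed condition (3.2) passes to the limit, and in particular $\alpha_k^*>0$. By Lemma 3.2, the next planar step is defined and none of its denominators vanishes. The scalar coefficients in (1.2) and (2.1) therefore converge by (4.8), which proves the claim at $k+1$.

Let $M$ be given by Lemma 4.1 for $\varepsilon/2$. By Lemma 4.2, the planar run satisfies (4.2) at some index $k_0$, and $p_{k_0}^*=\omega_*^2$. The inequalities in (4.2) are strict. So, for large $i$, the $i$th run satisfies them at $k_0$ and has $p_{k_0}^i>\omega_i^2-\varepsilon/2$. By Lemma 4.1, it is not a counterexample. □

**Corollary 4.4.** *Fix $D>0$ and the parameters $\sigma,r,\rho$. Under Assumption 3.1 the following hold for Algorithm 2.1.*

**(i)** *Let $\|K\|^2\ge1+r$. There is $\delta>0$ such that the algorithm jams at $\|K\|$ from every $x_0$ in the nonempty open set*
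$$\left\{x:\ \|x\|<D,\ \ \left\|Ax-\|K\|^2x\right\|<\delta\|x\|\right\}.$$
*For these starting points, the distance from $x_k/\|x_k\|$ to $\ker(A-\|K\|^2I)$ tends to zero.*

**(ii)** *Let $\omega_0\ge\sqrt{1+r}$. There is $\delta>0$, independent of $n$, such that if all eigenvalues of $A$ lie in $(\omega_0^2-\delta,\omega_0^2+\delta)$, then the algorithm jams from every $x_0$ with $0<\|x_0\|\le D$.*

*In both cases the convergence is not R-linear.*

*Proof.* For (i), apply Theorem 4.3 with $\omega_0=\|K\|$ and with $\varepsilon$ so small that $A$ has no eigenvalue in $[\|K\|^2-\varepsilon,\|K\|^2)$. The alignment follows from $\mathcal R(x_k)\to\|K\|^2$.

For (ii), apply the theorem with $\mu=\omega_0/2$, $L=2\omega_0$ and $\varepsilon=1$, and reduce $\delta$ to at most $1/2$. The last assertion follows from (4.1). □

Finally, we confirm that the loss of linear convergence is caused by the use of $w_k$ in $\beta_k^{LS}$.

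**Proposition 4.5.** *Suppose that Assumption 3.1 holds, and change Algorithm 2.1 in one of the following ways:*

* *set $\beta_k=0$;*
* *set $\beta_k=\beta_k^{HCG+}$;*
* *replace $w_k$ by $F_k-F_{k-1}$ in $\beta_k^{LS}$ only.*

*Then $x_k\to0$ Q-linearly from every starting point.*

*Proof.* Relations (3.4) and (3.5) and Lemma 3.3 use only $\beta_k\ge0$, and the bound on $\gamma^H$ is unaffected. In the third variant, (3.5) gives $|\beta_+^{LS}|\le\kappa\sqrt B/T$. So $\gamma\sqrt B\,T\le C$ in all three variants. By (3.5), $\{T_k\}$ is bounded, and Lemma 3.3 applies. □

## 5. A numerical example

The slowdown can begin at the second iteration. The bounds below hold in exact arithmetic and are derived from Lemma 4.2, without machine computation.

We use the settings of [4], namely $\sigma=10^{-4}$, $\rho=0.5$, $r=10^{-2}$, the tolerance $\|F_k\|\le10^{-5}$ and a limit of 5000 iterations. Take

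$$K=\begin{pmatrix}0&-2\\2&0\end{pmatrix},\qquad x_0=(2.5\times10^{-4},\,0)^T.$$

Then $\|F_k\|\le\|F_0\|=5\times10^{-4}$. By (3.3) with $L=2$, we have $\alpha=1$ whenever $m\le421$.

At the first step $m=1$, $\xi=B=1/5$ and $h/B=3.99$. Hence $100\le\gamma\le399$ and $81\le m_1\le321$. At any later step with $\alpha=1$ and $m\ge81$, we have $m_+-1=\max\{1,\gamma^H\}(m-1+4\xi)$ and

$$\gamma^H(m-1+4\xi)\le\frac{400\,m(m+1)}{(m-1)^2}<416.$$

Thus $m\le m_+\le\max\{417,\ m+4/6565\}$. By induction, $81\le m_k\le421$ for $1\le k\le5000$.

Since $B=m^2/(m^2+4)$, we obtain

$$\|F_{5000}\|\ge\frac{5\times10^{-4}}{\sqrt5}\exp\left(-\frac{2\cdot5000}{81^2}\right)>4\times10^{-5}.$$

The residuals decrease, so MBCG reaches its iteration limit without meeting the tolerance, for any weights in $[0,1]$. With $\beta_k=0$ we have $m_k=1$ and $\|F_k\|=5^{-k/2}\|F_0\|$, and the tolerance is met after five iterations.

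## 6. Conclusion

On unconstrained nonsingular skew-symmetric systems, the error of MBCG is $O(\exp(-ck^{1/3}))$. For every such matrix with $\|K\|^2\ge1+r$, the exponent $1/3$ is attained on an open set of starting points, with the exact constant $\frac12(3\|K\|^2)^{1/3}$. The linear convergence theorem of [4] therefore cannot be recovered by substituting the usual error bound for (1.3). On these systems, using the difference of successive residuals in $\beta_k^{LS}$ restores linear convergence at no extra cost.

We have not shown that every starting point jams for a general $K$, and the number $\delta$ in Theorem 4.3 is not explicit. Describing the full set of jamming starting points remains open.

## References

[1] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, *IBM J. Res. Dev.*, 16 (1972), 431–433.

[2] Y.F. Hu and C. Storey, Global convergence result for conjugate gradient methods, *J. Optim. Theory Appl.*, 71 (1991), 399–405.

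[3] M. Kimiaei, S. Shabani and M. Breuß, Subspace methods for min-max problems, arXiv:2609.17375 (2026).

[4] M. Koorapetse and P. Kaelo, A derivative-free conjugate gradient projection method based on the memoryless BFGS update, *Malaya J. Mat.*, 8(2) (2020), 502–509.

[5] I.E. Livieris, V. Tampakas and P. Pintelas, A descent hybrid conjugate gradient method based on the memoryless BFGS update, *Numer. Algor.*, 79(4) (2018), 1169–1185.

[6] Z. Papp and S. Rapajić, FR type methods for systems of large-scale nonlinear monotone equations, *Appl. Math. Comput.*, 269 (2015), 816–823.

[7] M.J.D. Powell, Some convergence properties of the conjugate gradient method, *Math. Program.*, 11 (1976), 42–49.

[8] M.J.D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.*, 12 (1977), 241–254.

[9] J.A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, New York, (2007).

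[10] M.V. Solodov and B.F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, in M. Fukushima and L. Qi (eds), *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, (1998), 355–369.

[11] P.S. Stanimirović, B. Ivanov, S. Djordjević and I. Brajević, New hybrid conjugate gradient and Broyden-Fletcher-Goldfarb-Shanno conjugate gradient methods, *J. Optim. Theory Appl.*, 178 (2018), 860–884.
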